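# Operator-Valued Random Fourier Features in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Random Fourier features reduce learning with a shift-invariant operator-valued kernel to fitting a linear model. Brault and d'Alché-Buc proved that $D$ independent frequencies approximate such a kernel uniformly in operator norm. On $\mathbb R^d$, storing or applying these frequencies costs $Dd$. We show that independence can be given up, and the factor $d$ with it. Frequencies resampled along a binary tree of coordinates can be stored and applied at cost $D$, up to logarithms. They satisfy a uniform bound with a better dependence on accuracy and confidence. The operator weight is an arbitrary measurable function of the frequency: it may be unbounded and may act on an infinite-dimensional space. The sampling law must be a scale mixture of a light-tailed product law, as it is for the usual decomposable, curl-free and divergence-free kernels.

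**Keywords:** Random Fourier Feature, Operator-Valued Kernel, Fast Transform

## 1. Introduction

This paper concerns the cost of uniformly accurate feature maps for vector-valued learning. Operator-valued Random Fourier Features (ORFF) write a kernel as $\mathbf E[\cos\langle\omega,x-z\rangle A(\omega)]$ and replace the expectation by an average over $D$ frequencies (Brault et al., 2016; Minh, 2016). The main theorem of Brault and d'Alché-Buc (Corollaries 31 and 32) bounds the resulting error on a compact set. It needs $D$ to grow at least linearly in $d$, so computing the phases $\langle\omega_j,x\rangle$ of one input takes time quadratic in $d$.

Fast transforms are known for scalar radial kernels, where a feature sees its frequency only through one projection. An ORFF also contains $A(\omega)$, which may depend on all the coordinates in any way. We prove a uniform bound for structured frequencies that requires no symmetry or smoothness of $A$.

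### 1.1 Outline and contributions

Section 2 reviews earlier work, and Section 3 constructs the frequencies. Section 4 states the main result, Theorem 4, which lowers the cost of the phases from quadratic to nearly linear in $d$. Section 5 discusses learning and shows what cannot be improved. The proofs are in the appendices.

## 2. Background

Table 1 collects the notation.

*Table 1: Notation.*

| Symbol | Meaning |
|---|---|
| $\mathcal Y$ | A separable Hilbert space. Operators on it carry the operator norm. |
| $\lvert\mathcal C\rvert$ | The diameter of a bounded set $\mathcal C\subset\mathbb R^d$. |
| $\lVert K\rVert_{\mathcal C\times\mathcal C}$ | $\sup_{x,z\in\mathcal C}\lVert K(x,z)\rVert$. |
| $\chi_\delta$ | The character $\xi\mapsto e^{\mathrm i\langle\xi,\delta\rangle}$. |
| $\mu(f)$, $\hat\mu(\delta)$ | $\int f\,d\mu$ and $\mu(\chi_\delta)$. |
| $[x]$ | The uniform probability on $\{x,-x\}$. |
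| $C$, $\lesssim$ | A constant depending only on the $\kappa$ of Definition 1, and inequality up to such a constant. |

### 2.1 Operator-valued Random Fourier Feature maps

Let $\omega$ be a random vector in $\mathbb R^d$, and let $A(\omega)=B(\omega)B(\omega)^*$ be a measurable operator on $\mathcal Y$ with $\mathbf E\|A(\omega)\|<\infty$. The kernel and its estimator are
$$K(x,z)=\mathbf E[\cos\langle\omega,x-z\rangle A(\omega)],\qquad \tilde K(x,z)=\frac1D\sum_{j=1}^D\cos\langle\omega_j,x-z\rangle A(\omega_j).$$
For any frequencies, $\tilde K(x,z)=\tilde\phi(x)^*\tilde\phi(z)$, where
$$\tilde\phi(x)y=\frac1{\sqrt D}\bigoplus_{j=1}^D\begin{pmatrix}\cos\langle\omega_j,x\rangle B(\omega_j)^*y\\ \sin\langle\omega_j,x\rangle B(\omega_j)^*y\end{pmatrix}.$$

### 2.2 Sharper bounds and faster transforms

For independent frequencies, the scalar bound of Rahimi and Recht (2007) was brought to the optimal rate by Sriperumbudur and Szabó (2015). Szabó and Sriperumbudur (2019) and Chamakh et al. (2020) extended it to kernel derivatives. Minh (2016) treated bounded operator weights in Hilbert–Schmidt norm. All these results use a dense frequency matrix.

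Fastfood (Le et al., 2013) replaces this matrix by Hadamard transforms. The closest uniform result is that of Cherapanamjeri and Nelson (2022), who approximate the scalar Gaussian kernel with $\tilde O(d|\mathcal C|^2/\epsilon^2)$ such features. Mahabadi et al. (2026) prove nearly subgaussian concentration for scalar radial kernels at a fixed pair of points. A union bound of their estimate over a net of a ball needs at least of order $d^2/\epsilon^2$ features. We know of no uniform guarantee for a fast transform with a general weight $A$, even a scalar one.

### 2.3 Sampling laws

**Definition 1 (Admissible law)** *The law of $\omega$ is admissible with constant $\kappa\ge1$ if $\omega=s\xi$, where $s\ge0$ and $\xi_1,\dots,\xi_d$ are independent, each $\xi_i$ is symmetric, and*
$$\mathbf Ee^{|\xi_i|/\kappa}\le2,\qquad |\mathbf Ee^{\mathrm it\xi_i}|\le1-\min(1,t^2)/\kappa\quad\text{for all }t\in\mathbb R .$$

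Isotropic Gaussian laws and all their scale mixtures are admissible. So is the product of densities $\operatorname{sech}(\pi t)$, which gives the skewed-$\chi^2$ kernel in logarithmic coordinates. This covers the four spectral decompositions in Section 3.2 of Brault and d'Alché-Buc. More generally, any kernel of the above form with a spectral density can be sampled from a Gaussian law, by putting the ratio of the densities into $A$.

## 3. Main contribution: tree-structured frequencies

Adding dummy coordinates, we assume that $d$ is a power of two. The *nodes* are the dyadic intervals $I\subset\{1,\dots,d\}$. A node of size $m>1$ has two children $I',I''$.

**Algorithm 1: Construction of the frequencies**

*Input:* an admissible law and integers $M,D$.

1. At each leaf $I=\{i\}$, draw $M$ independent copies $x_{I,1},\dots,x_{I,M}$ of $\xi_i$.
2. Once a node $I$ has a list, let $\mu_I$ be the average of the measures $[x_{I,k}]$.
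3. For $m=2,4,\dots,d$ and each node $I$ of size $m$, draw $mM$ independent points $x_{I,k}$ from $\mu_{I'}\otimes\mu_{I''}$. Store each point as two signed pointers.
4. Let $\mu$ be the measure at the root. Draw $D$ independent pairs $(s_j,\xi^j)$ from $\mathrm{Law}(s)\otimes\mu$.

*Output:* $\omega_j=s_j\xi^j$, the rows of a $D\times d$ matrix $\Omega$.

Resampling from a product of empirical measures is the basic step of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). Such products are studied by Kuntz et al. (2022) and, for classes of sets, by Holzman et al. (2026). A similar tree underlies the tensor sketches of Ahle et al. (2020). The point here is that a node of size $m$ keeps only $mM$ samples, with $M$ depending only polylogarithmically on $d$.

**Proposition 2** *Each $\omega_j$ has the law of $\omega$, so $\tilde K$ is unbiased. Sampling and storing $\Omega$, and multiplying a vector by $\Omega$ or $\Omega^{\mathsf T}$, each cost $O(dM\log(2d)+D)$.*

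## 4. Main contribution: convergence with high probability of the estimator

### 4.1 Independent frequencies

We first recall the bound to be improved, in its version for bounded weights on $\mathbb R^d$.

**Theorem 3 (Brault and d'Alché-Buc, Corollary 32)** *Let the frequencies be independent, let $\mathcal C$ be a centred ball, and let $A$ be Hilbert–Schmidt with $\operatorname{ess\,sup}\|A\|+\|K\|_{\mathcal C\times\mathcal C}\le u$. Let $m_0=\mathbf E\|\omega\|\|A(\omega)\|$. Let $v_0$ and $p_0$ bound the norm and the intrinsic dimension of the variance of $\cos\langle\omega,\delta\rangle A(\omega)$ for $\delta\in\mathcal C-\mathcal C$. If $\sqrt{v_0/D}+u/(3D)<\epsilon<m_0|\mathcal C|$, then*
$$\mathbf{Pr}\{\|\tilde K-K\|_{\mathcal C\times\mathcal C}\ge\epsilon\}\le8\sqrt2\,\frac{m_0|\mathcal C|}\epsilon\,p_0^{\frac1{d+1}}\exp\Big(-\frac{D\epsilon^2}{2(d+1)(v_0+u\epsilon/3)}\Big).$$

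A failure probability $\eta$ thus calls for $D$ of order
$$\frac{v_0+u\epsilon}{\epsilon^2}\Big(d\log\frac{m_0|\mathcal C|}{\epsilon\eta}+\log p_0\Big),\tag{1}$$
and for $d$ times as many operations per input.

### 4.2 Uniform convergence for tree-structured frequencies

Fix $\epsilon>0$ and $\eta\in(0,1)$. Choose $u\ge\epsilon$ and $S>0$ so that
$$A_0(s,\xi)=A(s\xi)\,\mathbf 1\{\|A(s\xi)\|\le u,\ s\le S\}\quad\text{satisfies}\quad\mathbf E\|A-A_0\|\le\epsilon\eta/32.\tag{2}$$
This is always possible, and one may take $A_0=A$ when $A$ and $s$ are bounded.

**Theorem 4** *Let the sampling law be admissible. Suppose that $v>0$ and $p\ge1$ satisfy, for every $s$,*
$$\|\mathbf E_\xi A_0(s,\xi)^2\|\le v,\qquad \mathbf{Tr}\,\mathbf E_\xi A_0(s,\xi)^2\le pv.$$
*Put*
$$Q=\frac{v+u\epsilon}{\epsilon^2},\qquad R=S|\mathcal C|,\qquad\Lambda=\log\frac{8dpQ(1+R)}\eta .$$
*There are constants $C_1,C_2$, depending only on $\kappa$, such that Algorithm 1 with*
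$$M=\lceil C_1\Lambda^{14}Q\rceil,\qquad D\ge C_2Q\Big(d\log(2+R\sqrt d\,\Lambda)+\log\frac{2p}\eta\Big)\tag{3}$$
*gives*
$$\mathbf{Pr}\{\|\tilde K-K\|_{\mathcal C\times\mathcal C}>\epsilon\}\le\eta.$$
*For the smallest such $D$, storing $\Omega$ and applying $\Omega$ or $\Omega^{\mathsf T}$ cost $O(dQ\Lambda^{15})$, which is $O(D\Lambda^{15})$.*

The main gain is that a polylogarithm replaces the factor $d$ in the cost. The saving does not require oversampling the features. The term $d\log(1/(\epsilon\eta))$ of (1) becomes $\log(1/\eta)$ plus $d$ times an iterated logarithm, and the moment $m_0$ is no longer needed. Our $v$ is an uncentred moment. For constant $s$, one can take $v\le v_0+\|K(0,0)\|^2$.

A union bound over a net cannot prove the theorem. A leaf holds only $M$ samples, so even at a single point the failure probability need not be exponentially small in $d$. Adding the errors of the nodes also fails, since there are $2d-1$ of them.

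We therefore treat all the nodes of one level together. Lemma 12 reduces their joint error to a Gaussian process that sees only the additive part of a function. Lemma 10 shows that, on the functions $a\chi_\delta$, this process has size about $\sqrt m\,\|a\|_{L^2}$. Here $m$ is the size of one node, and $a$ is arbitrary.

### 4.3 Unbounded and infinite-dimensional operators

Brault and d'Alché-Buc allow either subexponential weights in finite dimension or bounded weights in infinite dimension. Theorem 4 allows subexponential weights in infinite dimension. If $s$ is constant and $\mathbf Ee^{\|A\|/u_1}\le2$, then (2) holds with $u=\epsilon+Cu_1\log(2+u_1/(\epsilon\eta))$. The output space enters only through $\log p$.

### 4.4 Application to decomposable, curl-free and divergence-free kernels

For a decomposable kernel $k\Gamma$, apply Theorem 4 with $A=1$ and multiply by $\Gamma$. No trace condition on $\Gamma$ is needed.

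The Gaussian curl-free and divergence-free kernels have $\omega\sim\mathcal N(0,\sigma^{-2}I)$, with weights $\omega\omega^{\mathsf T}$ and $\|\omega\|^2I-\omega\omega^{\mathsf T}$. For the curl-free kernel $v_0\ge(d+1)\sigma^{-4}$. The bounds of Brault and d'Alché-Buc then ask for at least of order $d^3/\epsilon^2$ operations per input at relative accuracy $\epsilon$. The tree needs $\tilde O(d/\epsilon^2)$.

**Corollary 5** *Let $\epsilon,\eta\in(0,1)$ and $\Lambda_0=\log(8d(1+|\mathcal C|/\sigma)/(\epsilon\eta))$. Build the tree from standard Gaussian leaves, and use the $D=dM$ points of the root list, divided by $\sigma$, as frequencies. For a suitable $M\lesssim\Lambda_0^{16}/\epsilon^2$, with probability at least $1-\eta$, both kernels satisfy*
$$\|\tilde K-K\|_{\mathcal C\times\mathcal C}\le\epsilon\|K(0,0)\| .$$

## 5. Complexity of learning with tree-structured ORFF

Gradient methods for the model $\tilde\phi(x)^*\theta$ use the phases $\Omega x$ and the operators $B(\omega_j)$. The tree accelerates the phases. A general $B$ must still be evaluated once at each frequency, and then applied as usual. For the curl-free kernel $B(\omega)=\omega$, so this second part is again a product with $\Omega$ or $\Omega^{\mathsf T}$. A prediction or a stochastic gradient step then costs $\tilde O(d/\epsilon^2)$ in total.

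Two standard arguments show that this order of cost is optimal, and that some restriction on the sampling law is necessary. The first uses Alon's rank bound, as in Mahabadi et al. (2026).

**Proposition 6**

1. *Let $2^{-d/2}\le\epsilon<1/8$. A feature map that approximates $e^{-\|x-z\|^2/2}$ within $\epsilon$ on a ball of radius $\sqrt{8\log(1/\epsilon)}$ has dimension $\gtrsim d/(\epsilon^2\log(1/\epsilon))$.*
2. *An encoding from which every kernel $e^{-\delta^{\mathsf T}\Sigma\delta/2}$ with $0\preccurlyeq\Sigma\preccurlyeq I$ can be recovered within $1/30$ on $\|\delta\|\le1$ needs at least $d(d+1)/2$ bits.*

## 6. Conclusion

For admissible sampling laws, the uniform guarantee of ORFF holds for frequencies that can be stored and applied in nearly linear time, whatever the operator weight. The result has two limits. It concerns $\mathbb R^d$ and groups isomorphic to it, whereas independent sampling is available on any locally compact abelian group. Also, the power of $\Lambda$ is large and has not been optimized, so the proved saving is asymptotic in $d$.

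## Appendix A. Reminder on Gaussian processes and concentration

The letter $g$ denotes independent standard Gaussian variables, $\|\cdot\|_t$ the $L^t$ norm of a random variable, and $\mathcal N$ a covering number. We use symmetrization, the contraction principle, the law of large numbers in separable Banach spaces, and (A1)–(A3), all found in Ledoux and Talagrand (1991).

**(A1) Concentration.** An $L$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\|X-\mathbf EX\|_t\lesssim L\sqrt t$ for $t\ge1$. For $N$ such functions, $\mathbf E\max X_i\le\max\mathbf EX_i+CL\sqrt{\log N}$. If $X$ is a seminorm of the vector, then $\|X\|_t\lesssim\sqrt t\,\mathbf EX$.

**(A2) Dudley's bound.** If a continuous Hilbert-valued Gaussian process satisfies $(\mathbf E\|X_\delta-X_{\delta'}\|^2)^{1/2}\le\Delta(\delta,\delta')$ for a pseudometric $\Delta$, then $\mathbf E\sup_\delta\|X_\delta-X_{\delta_0}\|\lesssim\int_0^\infty\sqrt{\log\mathcal N(\Delta,t)}\,dt$.

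**(A3) Covering numbers.** A subset $\mathcal T$ of a Euclidean space satisfies $t\sqrt{\log\mathcal N(\mathcal T,t)}\lesssim\mathbf E\sup_{a\in\mathcal T}\langle g,a\rangle$ (Sudakov). The Euclidean unit ball, covered in a seminorm $|\cdot|_*$, satisfies $t\sqrt{\log\mathcal N(t)}\lesssim\mathbf E|g|_*$ (dual Sudakov). A ball of radius $r$ in $\mathbb R^m$ has a Euclidean $t$-net of size at most $(1+2r/t)^m$.

**(A4) Noncommutative Khintchine inequality** (Lust-Piquard, 1986; Buchholz, 2001). For self-adjoint Hilbert–Schmidt operators $F_i$, with $V=\sum F_i^2$, and an integer $q\ge1$,
$$\mathbf E\Big\|\sum g_iF_i\Big\|\le\sqrt{2q}\,(\mathbf{Tr}V^q)^{1/2q}.$$

**(A5) Bernstein's inequality with intrinsic dimension** (Minsker, 2017). Let $X$ be a random self-adjoint operator with $\|X\|\le U$, $\|\mathbf EX^2\|\le w$ and $\mathbf{Tr}\,\mathbf EX^2\le rw$, where $r\ge1$. For $t\ge1$, with probability at least $1-e^{-t}$, the mean of $n$ independent copies is within
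$$C\sqrt{w(t+\log r)/n}+CU(t+\log r)/n$$
of $\mathbf EX$.

## Appendix B. Proofs

### B.1 Proof of Proposition 2

The two subtrees of a node are independent, and the coordinates of $\xi$ are symmetric. By induction, each $x_{I,k}$ therefore has the law of $\xi_I$.

For an input $z$, the numbers $\langle x_{I,k},z_I\rangle$ cost $dM$ multiplications at the leaves and $dM$ signed additions at each further level. The outputs cost $D$ more multiplications. Running this linear circuit backwards applies $\Omega^{\mathsf T}$. ∎

### B.2 Regularity of the measures in the tree

Put $\bar v=v+u\epsilon$, $q=\lceil\Lambda\rceil$ and $b=\kappa(3\Lambda+\log(dM))$. Note that $Q\ge u/\epsilon\ge1$, that $\Lambda\ge2$, and that the tree has at most $2\Lambda$ levels. Also,
$$\mathbf{Pr}\{|\xi_i|>b\}\le2e^{-3\Lambda}/(dM).\tag{4}$$

In Sections B.2–B.4 we condition on the event $\mathcal B$ that all leaf values lie in $[-b,b]$. It has probability at least $1-\eta/8$. The tree is then the one built from $\rho=\bigotimes\rho_i$, where $\rho_i$ is the law of $\xi_i$ given $|\xi_i|\le b$. Let $\pi_I$ be the measure sampled at $I$. It equals $\rho_I$ at a leaf and $\mu_{I'}\otimes\mu_{I''}$ elsewhere.

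For nodes of size $m$ we consider the sample sizes $n=2^jmM$, $j\ge0$, and write
$$\ell=\Lambda+\log n,\qquad\Theta=\ell^{7/2}\sqrt m,\qquad\alpha_{m,n}=\ell^6\sqrt{m/n}.$$
Then $b\le4\kappa\ell$ and $\ell\lesssim(1+j)(1+\log C_1)\Lambda$. Hence
$$\sum_{m,n}\alpha_{m,n}\le\frac c{\sqrt Q},\qquad\text{where }c\lesssim\frac{(1+\log C_1)^6}{\sqrt{C_1}}.\tag{5}$$
Through Section B.4 the implicit constants do not depend on $C_1$, so we may take $c$ as small as needed.

For $\delta\in\mathbb R^m$ let
$$h(\delta)=\min(1,\|\delta\|^2+m/d).$$
In this subsection, suprema and inequalities range over $\|\delta\|\le4R$. A symmetric probability $\pi$ on $[-b,b]^m$ is called *$L$-regular* if
$$h/L\le1-\hat\pi+m/d\le Lh.$$
The next two lemmas follow the method of Rudelson (1999).

**Lemma 7** *Let $x_1,\dots,x_n\in[-b,b]^m$.*

*(a) For vectors $z_i$ in a complex Hilbert space,*
$$\mathbf E\sup_\delta h(\delta)^{-1/2}\Big\|\sum_ig_iz_i(\chi_\delta(x_i)-1)\Big\|\lesssim\Theta\Big(\sum_i\|z_i\|^2\Big)^{1/2}.$$

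*(b) If $\lambda_i\ge0$ and $\sum_i\lambda_i(1-\cos\langle x_i,\delta\rangle)\le Lh(\delta)$ for all $\delta$, then*
$$\mathbf E\sup_\delta h(\delta)^{-1}\Big|\sum_ig_i\sqrt{\lambda_i}(1-\cos\langle x_i,\delta\rangle)\Big|\lesssim\Theta\sqrt L .$$

**Proof** Let $|\delta|_*=\max_i|\langle x_i,\delta\rangle|$. Then $|\delta|_*\le b\sqrt m\|\delta\|$ and $\mathbf E|g|_*\lesssim b\sqrt{m\ell}$. Let $J(r)$ be Dudley's integral for the ball of radius $r$ in the pseudometric $\Delta=\min(2,|\delta-\delta'|_*)$. For $r\le1$, (A3) gives
$$J(r)\lesssim\int_0^{rb}\sqrt{m\log(1+2rb\sqrt m/t)}\,dt+\int_{rb}^{rb\sqrt m}\frac{rb\sqrt{m\ell}}t\,dt\lesssim r\ell^{5/2}\sqrt m.$$
The volume bound alone gives $J(4R)\lesssim\sqrt{m\ell}$.

Split the domain into the ball of radius $d^{-1/2}$, dyadic shells up to radius $1$, and the remainder. There are $O(\ell)$ pieces. On a piece $P$ of outer radius $r$, put $h_P=\inf_Ph$. Then $h\le4h_P$ on $P$, and $\min(r,1)^2\le4h_P$. Thus $J(r)\lesssim\ell^{5/2}\sqrt{mh_P}$.

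Both sums vanish at $\delta=0$. The increments of the first are at most $(\sum\|z_i\|^2)^{1/2}\Delta$ in $L^2$. For the second, write $1-\cos\langle x_i,\delta\rangle=2\sigma_i^2$ with $\sigma_i=\sin(\langle x_i,\delta\rangle/2)$. On $P\cup\{0\}$ its increments have variance
$$4\sum_i\lambda_i(\sigma_i+\sigma_i')^2(\sigma_i-\sigma_i')^2\lesssim Lh_P\Delta^2.$$
Apply (A2) on each piece, divide by $\sqrt{h_P}$ or $h_P$ respectively, and sum over the pieces. ∎

**Lemma 8** *Let $x_1,\dots,x_n$ be independent draws from an $L$-regular measure $\pi$, with $L\lesssim1$. Let the weights $\gamma_i$ be either all equal to $1$, or equal to $g_i^2$ and independent of the points. Then*
$$Z=\sup_\delta h(\delta)^{-1}\Big|\frac1n\sum_i\gamma_i(1-\cos\langle x_i,\delta\rangle)-(1-\hat\pi(\delta))\Big|$$
*is at most $C\alpha_{m,n}$ with probability at least $1-e^{-4\ell^2}$.*

**Proof** Let $t=4\ell^2$. The norm $\|Z\|_t$ is finite because $h\ge1/d$. Symmetrize with fresh Gaussian multipliers, and condition on $(x_i,\gamma_i)$. Lemma 7(b) applies to $\lambda_i=\gamma_i^2/n^2$ with constant $(L+Z)\max_i\gamma_i/n$. By (A1), the Cauchy–Schwarz inequality and $\|\max\gamma_i\|_t\lesssim t$,
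$$\|Z\|_t\lesssim t\,\Theta\,n^{-1/2}(L+\|Z\|_t)^{1/2}\lesssim\alpha_{m,n}(L+\|Z\|_t)^{1/2}.$$
Since $\alpha_{m,n}\le1$, this gives $\|Z\|_t\lesssim\alpha_{m,n}$. Markov's inequality concludes. ∎

Let $\mathcal G_m$ be the event that the conclusion of Lemma 8, with unit weights, holds for the lists of all nodes of size less than $m$. Let $\mathcal G$ be the same event for all nodes.

**Lemma 9** *There is $L_0=L_0(\kappa)$ such that, on $\mathcal G_m$, every $\pi_I$ with $|I|=m$ is $L_0$-regular. Moreover $\mathbf{Pr}(\mathcal G)\ge1-\eta/8$.*

**Proof** Put $\zeta_I=1-e^{-m/d}|\hat\rho_I|$. By (4) and Definition 1,
$$|\hat\rho_i(t)|\le\exp\big(-\min(1,t^2)/\kappa+1/(2d)\big).$$
Hence $1-\zeta_I\le e^{-h/(2\kappa)}$. The coordinates are independent and centred, with variance at most $C$, so $1-\hat\rho_I\lesssim h$. Therefore
$$h/(4\kappa)\le\zeta_I\le1-\hat\rho_I+m/d\lesssim h.\tag{6}$$

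Call a symmetric measure $\pi$ on the node $I$ *$t$-close* if $e^{-m/d}|\hat\pi-\hat\rho_I|\le t\zeta_I$. For $t\le1/2$ this implies
$$1-\hat\pi+m/d\ge1-e^{-m/d}|\hat\pi|\ge\zeta_I/2.$$
With (6), which also gives the upper bound, such a measure is $L_0$-regular.

For $t\le1$, the product of $t$-close measures on two siblings is $t$-close. Indeed, with $k'=1-\zeta_{I'}$ and $k''=1-\zeta_{I''}$, the quantity to be bounded is at most
$$(k'+t(1-k'))(k''+t(1-k''))-k'k''\le t(1-k'k'')=t\zeta_I,$$
by convexity in $t$.

When Lemma 8 holds at $I$, passing from $\pi_I$ to $\mu_I$ increases $t$ by at most $C\alpha_{m,mM}$, by (6). We start from $t=0$, so (5) keeps $t\le1/2$. Summing over the first node at which Lemma 8 fails gives $\mathbf{Pr}(\mathcal G^c)\le2de^{-4\Lambda^2}\le\eta/8$. ∎

### B.3 The Gaussian process of one level

Fix $m$ and $n$, and let $I$ range over the nodes of size $m$. Consider probability measures $\nu_I=\sum_{i\le n}\lambda_{I,i}[x_{I,i}]$ on $[-b,b]^m$, and their product $\nu$. Norms of functions are taken in $L^2(\nu)$. For a possibly vector-valued function $\varphi$ of the block $\xi_I$, set
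$$W_I\varphi=\sum_ig_{I,i}\sqrt{\lambda_{I,i}}\,[x_{I,i}](\varphi),\qquad G_I\varphi=W_I(\varphi-\nu_I(\varphi)).$$
The variable $W_I1$ is independent of $G_I$. By Jensen's inequality, the moments of any seminorm of $G_I$ are therefore at most those for $W_I$. Define
$$G(f)=\sum_IG_I\big(\mathbf E_\nu[f\mid\xi_I]\big).$$

Let $\Pi$ be the orthogonal projection onto the sums $\sum_If_I(\xi_I)$ of centred even functions. It is the even part of the Hájek projection. For real $f$, the variance of $G(f)$ is $\|\Pi f\|^2$. Thus $G(f)=\nu(f\,\Xi)$, where $\Xi$ is a standard Gaussian vector in the range of $\Pi$. This range has dimension at most $dn$.

**Lemma 10** *If every $\nu_I$ is $4L_0$-regular, then for every complex function $a$,*
$$\mathbf E\sup_{\|\delta\|\le R}|G(a\chi_\delta)|\lesssim\ell^5\sqrt m\,\|a\| .$$

**Proof** Assume $\|a\|=1$. Put $k_I=\hat\nu_I(\delta_I)$ and
$$r(\delta)=\sum_I(1-k_I^2),\qquad\tau=(dn)^{-1/2},\qquad r_0=2+2\log(2d^2n)\lesssim\ell,$$
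and let $U=\{\delta:\|\delta\|\le2R,\ r(\delta)\le r_0\}$.

*Step 1: reduction to a few translates of $U$.* This is a large sieve argument. The points $\delta$ with $\|\Pi(a\chi_\delta)\|<\tau$ contribute at most $\tau\mathbf E\|\Xi\|\le1$. Call the other points *large*.

Let $f=\sum f_I$ and $f'=\sum f'_I$ be unit vectors in the range of $\Pi$. By independence of the blocks,
$$|\nu(f\bar f'\chi_\delta)|\le\sum_{I,J}\|f_I\|\|f'_J\|\prod_{H\ne I,J}|k_H|\le d\,e^{1-r(\delta)/2}.$$
This is at most $\tau^2/2$ when $r(\delta)>r_0$.

Suppose that $\delta_1,\dots,\delta_N$ are large and that their pairwise differences lie outside $U$. Let $f_j$ be the normalization of $\Pi(a\chi_{\delta_j})$. The unit vectors $e_j=f_j\bar\chi_{\delta_j}$ satisfy $\langle a,e_j\rangle\ge\tau$, and $|\langle e_i,e_j\rangle|\le\tau^2/2$ for $i\ne j$. Hence
$$N^2\tau^2\le\Big\|\sum e_j\Big\|^2\le N+N^2\tau^2/2,$$
so $N\le2dn$. Taking a maximal family, the large points are covered by at most $2dn$ deterministic sets $\delta_j+U$.

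The supremum over each of these sets is $1$-Lipschitz in $\Xi$. By (A1), the maximum over $j$ costs only $C\sqrt\ell$. Replacing $a$ by $a\chi_{\delta_j}$, it remains to bound the supremum over $U$.

*Step 2: smoothing.* Regularity and the inequality $1-k_I^2\ge\nu_I(\sin^2\langle\cdot,\delta_I\rangle)=(1-\hat\nu_I(2\delta_I))/2$ give
$$\sum_Ih(\delta_I)\lesssim\ell\qquad(\delta\in U).\tag{7}$$
Write $\chi_\delta=\chi_I\chi_{-I}$, where $\chi_I$ is the factor depending on $\xi_I$. Let $E_I$ integrate out $\xi_I$, and define the noise operator
$$T=\prod_I\big(E_I+\theta(\mathrm{Id}-E_I)\big),\qquad\theta^{-2}=1+1/r_0.$$
For $\delta\in U$,
$$\|T^{-1}\chi_\delta\|^2=\prod_I\big(1+(1-k_I^2)/r_0\big)\le e,$$
and the same bound holds for $\chi_{-I}$. Since $T$ is self-adjoint, for every $f$,
$$|\nu(f\chi_\delta)|\le\sqrt e\,\|Tf\|,\qquad|\nu(f\chi_{-I})|\le\sqrt e\,\|Tf\|.\tag{8}$$

Put $a^I=a-E_Ia$ and $z_I=\theta^{-1}Ta^I$. Let $a=\sum_{\mathcal J}a_{\mathcal J}$ be the orthogonal (Hoeffding) decomposition over sets of blocks. Then
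$$\sum_I\|z_I\|^2=\sum_{\mathcal J}|\mathcal J|\theta^{2|\mathcal J|-2}\|a_{\mathcal J}\|^2\le r_0,\tag{9}$$
because $j\le r_0(1+1/r_0)^{j-1}$ for $j\ge1$. We regard $z_I$ as a function of $\xi_I$ with values in the $L^2$ space of the other blocks. For every function $\varphi$ of $\xi_I$, we have $TG_I(a^I\varphi)=G_I(z_I\varphi)$.

*Step 3: three terms.* The identity $a\chi_I=(E_Ia)\chi_I+k_Ia^I+a^I(\chi_I-k_I)$ gives
$$G(a\chi_\delta)=\sum_I(G_I\chi_I)\,\nu(\chi_{-I}E_Ia)+\nu\Big(\chi_\delta\sum_IG_Ia^I\Big)+\sum_I\nu\big(\chi_{-I}\,G_I(a^I(\chi_I-k_I))\big).$$

In the first term, $|\nu(\chi_{-I}E_Ia)|\le1$, and $G_I$ annihilates constants and odd functions. By Lemma 7(b), the variables $Y_I'=\sup_{\delta_I}|G_I\chi_I|/h(\delta_I)$ have mean $\lesssim\Theta$. By (A1), $\mathbf E\max_IY'_I\lesssim\sqrt\ell\,\Theta$. By (7), the first term has expected supremum $\lesssim\ell^{3/2}\Theta$.

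By (8), the second term is at most $\sqrt e\,\|\sum_IG_Iz_I\|$, which does not depend on $\delta$. Independence and (9) bound its mean by $\sqrt{er_0}$.

For the third term, put
$$Y_I=\sup_{\delta_I}h(\delta_I)^{-1/2}\|G_I(z_I(\chi_I-k_I))\|.$$
Split $\chi_I-k_I=(\chi_I-1)+(1-k_I)$, where $0\le1-k_I\lesssim h\le\sqrt h$. Lemma 7(a), applied to the points $x_{I,i}$ and to their negatives, and (A1) give $\mathbf EY_I^2\lesssim\Theta^2\|z_I\|^2$. By (8), the third term is at most
$$\sqrt e\,\Big(\sum_Ih(\delta_I)\Big)^{1/2}\Big(\sum_IY_I^2\Big)^{1/2}.$$
By (7) and (9), its expected supremum is $\lesssim\ell\Theta$.

The total is $\lesssim\ell^{3/2}\Theta=\ell^5\sqrt m$. ∎

Let $F(\xi)$ be a self-adjoint Hilbert–Schmidt operator. For a linear functional $\Phi$, such as $G$ or a signed measure, define
$$|\Phi|_F=\sup_{\|y\|\le1,\ \|\delta\|\le R}\big|\Phi\big(\langle y,Fy\rangle\cos\langle\cdot,\delta\rangle\big)\big| .$$

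**Lemma 11** *Under the hypothesis of Lemma 10, if $V=\nu(F^2)$ and $\|V\|\le w$, then*
$$\big\||G|_F\big\|_q\lesssim\ell^5\sqrt{mw}\,\big(1+(\mathbf{Tr}V/w)^{1/2q}\big).$$

**Proof** The set $\mathcal T=\{\langle y,Fy\rangle:\|y\|\le1\}$ lies in the ball of radius $\sqrt w$ of $L^2(\nu)$. Apply (A4) to the operators $\sqrt{\nu\{\xi\}}F(\xi)$. It shows that the Gaussian width of $\mathcal T$ is at most
$$\beta=\sqrt{2qw}\,(\mathbf{Tr}V/w)^{1/2q}.$$
By (A3), $\mathcal T$ has $2^{-j}\sqrt w$-nets $\mathcal T_j$ with $\mathcal T_0=\{0\}$ and $\sqrt{\log|\mathcal T_j|}\lesssim2^j\beta/\sqrt w$.

We chain the random seminorm $N(a)=\sup_{\|\delta\|\le R}|G(a\chi_\delta)|$ through these nets. For fixed $a$, it is $\|a\|$-Lipschitz in $\Xi$. The links at step $j$ have norm at most $3\cdot2^{-j}\sqrt w$. By Lemma 10 and (A1), the expected maximum of $N$ over these links is $\lesssim2^{-j}\ell^5\sqrt{mw}+\beta$.

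Stop at $j=\lceil\log_2\sqrt{dn}\rceil\lesssim\ell$. The remainder contributes at most $2^{-j}\sqrt w\,\mathbf E\|\Xi\|\le\sqrt w$. Thus $\mathbf E|G|_F\lesssim\ell^5\sqrt{mw}+\ell\beta$. By (A1), passing to $L^q$ adds $C\sqrt{qw}$. ∎

### B.4 Linearization and summation over the levels

Fix $m$, condition on the lower levels, and put $\pi=\bigotimes_{|I|=m}\pi_I$. For independent points $x_{I,i}\sim\pi_I$ and independent standard Gaussian vectors $g_I\in\mathbb R^n$, define
$$\mu^n=\bigotimes_I\frac1n\sum_i[x_{I,i}],\qquad\nu^n=\bigotimes_I\sum_i\frac{g_{I,i}^2}{\|g_I\|^2}[x_{I,i}].$$
The algorithm produces $\mu^{mM}$. The weighted measure $\nu^n$ is used only in the proof. Let $G$ be the process of Section B.3 for $\nu^n$, built with fresh Gaussian variables.

**Lemma 12** *We have*
$$\big\||\mu^n-\rho|_F\big\|_q\le\big\||\nu^n-\rho|_F\big\|_q\le\big\||\mu^{2n}-\rho|_F\big\|_q+4\Big\|\max_I\|g_I\|^{-1}\,|G|_F\Big\|_q .$$

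**Proof** Averaging $\nu^n$ over the weights gives $\mu^n$, so Jensen's inequality proves the first bound.

For the second, draw $2n$ points $x^+_{I,i},x^-_{I,i}$ at each node. Let $x_{I,i}$ be the one selected by the sign of $g_{I,i}$. This gives a measure $\nu(g)$ with the law of $\nu^n$, and the selected points are independent of $g$. Each of the $2n$ points has mean weight $1/(2n)$, and the nodes are independent. Hence $\mathbf E_g\nu(g)=\mu^{2n}$.

Since $t\mapsto\max(t,0)^2$ is continuously differentiable, so is $\nu(g)$ wherever no $g_I$ vanishes. Writing $\varphi_I=\mathbf E_\nu[f\mid\xi_I]$,
$$\frac{\partial\nu(f)}{\partial g_{I,i}}=\frac{2g_{I,i}}{\|g_I\|^2}\big([x_{I,i}](\varphi_I)-\nu(f)\big).$$
The derivative in an independent Gaussian direction $g'$ therefore has the law of the functional $f\mapsto\sum_I2\|g_I\|^{-1}G_I\varphi_I$.

We now use the rotation argument of Maurey and Pisier (Pisier, 1986). Join $g'$ to $g$ by the quarter circle $g\sin t+g'\cos t$, whose parameter interval has length less than $2$. Almost surely no block vanishes along it. At each $t$, position and velocity have the joint law of $(g,g')$.

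By Jensen's inequality, the $L^q$ norm of $|\nu(g)-\mu^{2n}|_F$ is at most that of $|\nu(g)-\nu(g')|_F$. By Minkowski's inequality, this is at most twice the corresponding norm of the derivative. The contraction principle then replaces each $\|g_I\|^{-1}$ by the maximum. ∎

**Proposition 13** *Let $A_0(\xi)$ be self-adjoint, with $\|A_0\|\le u$, $\|\rho(A_0^2)\|\le2v$ and $\mathbf{Tr}\rho(A_0^2)\le2pv$. Let $F=A_0\oplus A_0^2/u$. If $C_1$ is large enough, the root measure satisfies*
$$\big\|\mathbf 1_{\mathcal G}\,|\mu-\rho|_F\big\|_q\le\epsilon/12.$$

**Proof** Fix $m$. Averaging now over the lower levels as well, set
$$e_n=\big\|\mathbf 1_{\mathcal G_m}|\mu^n-\rho|_F\big\|_q,\qquad e'_n=\big\|\mathbf 1_{\mathcal G_m}|\nu^n-\rho|_F\big\|_q,\qquad\psi(t)=\sqrt{2\bar v+ut}.$$
We estimate the last term of Lemma 12 on $\mathcal G_m$.

*The regular case.* Let $\mathcal E$ be the event that, for every $I$, we have $n/2\le\|g_I\|^2\le2n$ and the variable $Z$ of Lemma 8 with weights $g_{I,i}^2$ is at most $1/(2L_0)$. By Lemma 9, every factor of $\nu^n$ is $4L_0$-regular on $\mathcal G_m\cap\mathcal E$. By (5), $n\ge\ell^{12}/c^2$. Lemma 8 and the chi-square tail bound $2e^{-n/16}$ therefore give
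$$\mathbf{Pr}(\mathcal G_m\setminus\mathcal E)\le2de^{-4\ell^2}.$$

Let $V=\nu^n(F^2)$. Using the second summand of $F$ at $\delta=0$,
$$\|V\|\le\|\nu^n(A_0^2)\|\le w:=2\bar v+u|\nu^n-\rho|_F.$$
Since $\mathbf E\nu^n=\rho$, we have $\mathbf E\,\mathbf{Tr}V\le4pv$. Thus $(\mathbf{Tr}V/w)^{1/2q}$ has $L^{2q}$ norm $\lesssim1$. Also $\|\mathbf 1_{\mathcal G_m}\sqrt w\|_{2q}\le\psi(e'_n)$. By Lemma 11 and the Cauchy–Schwarz inequality, the contribution of $\mathcal G_m\cap\mathcal E$ is $\lesssim\alpha_{m,n}\psi(e'_n)$.

*The exceptional case.* We always have $|G|_F\le u\|\Xi\|$, whose conditional $L^q$ norm is $\lesssim u\sqrt{dn}$. Moreover $\mathbf E\|g_I\|^{-2q}=\prod_{j=1}^q(n-2j)^{-1}\le(2/n)^q$, so $\max_I\|g_I\|^{-1}$ has $L^{2q}$ norm $\lesssim n^{-1/2}$. The contribution of $\mathcal G_m\setminus\mathcal E$ is therefore
$$\lesssim u\sqrt d\,(2de^{-4\ell^2})^{1/2q}\lesssim u\sqrt d\,e^{-\ell}\le\epsilon/n\le\alpha_{m,n}\sqrt{\bar v}.$$

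*Summation.* Lemma 12 now gives $e_n\le e'_n\le e_{2n}+C\alpha_{m,n}\psi(e'_n)$. Hence $\psi(e_n')^2-\psi(e_{2n})^2\le Cu\alpha_{m,n}\psi(e_n')$, and so
$$\psi(e_n)\le\psi(e_{2n})+Cu\,\alpha_{m,n}.\tag{10}$$

As $n\to\infty$, $e_n$ tends to $\|\mathbf 1_{\mathcal G_m}|\pi-\rho|_F\|_q$. To see this, shuffle the list of each node independently and flip its entries by independent signs. Concatenating the $i$-th entries gives $n$ independent draws from $\pi$, whose empirical measure has conditional mean $\mu^n$. The claim follows from Jensen's inequality, the law of large numbers for continuous Hilbert–Schmidt-valued functions on the ball, and bounded convergence.

For $m=1$ this limit is zero. For $m>1$ it is at most the quantity $e_{mM/2}$ of the preceding level, because $\pi=\bigotimes_{|I|=m/2}\mu_I$ and $\mathcal G_m\subset\mathcal G_{m/2}$. Let $e_*$ be the norm in the statement. Summing (10) over $n$ and $m$, and using (5),
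$$\sqrt{2\bar v+ue_*}\le\sqrt{2\bar v}+Cuc/\sqrt Q.$$
Thus $e_*\lesssim c\sqrt{\bar v/Q}+c^2u/Q\lesssim c\,\epsilon$. Take $C_1$ large. ∎

### B.5 Proof of Theorem 4

Fix $C_1$, so that $b\lesssim\Lambda$.

*Truncation.* By (2), replacing $A$ by $A_0$ changes $K$ by at most $\epsilon/32$. By Proposition 2 and Markov's inequality, it changes $\tilde K$ uniformly by at most $\epsilon/4$, except with probability $\eta/8$. By (4), replacing the law of $\xi$ by $\rho$ then changes the kernel by at most $4ue^{-3\Lambda}\le\epsilon/8$. We now condition on $\mathcal B$, at the price of another $\eta/8$.

*The root measure.* The measure $\rho$ is at most twice the law of $\xi$. Hence Proposition 13 applies to $A_0(s,\cdot)$ for each $s$; call the corresponding operator function $F_s$. The event $\mathcal G$ does not depend on $s$. By Minkowski's and Markov's inequalities,
$$\mathbf E_s|\mu-\rho|_{F_s}\le\epsilon/4,$$
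except with probability $\mathbf{Pr}(\mathcal G^c)+e^{-q}\le2\eta/8$.

Since $A_0=0$ for $s>S$, replacing $\rho$ by $\mu$ then changes the kernel on $\mathcal C\times\mathcal C$ by at most $\epsilon/4$. On the same event, $\|\mathbf E_s\mu(A_0^2)\|\le2\bar v$. By Markov's inequality, $\mathbf{Tr}\,\mathbf E_s\mu(A_0^2)\le16pv/\eta$, except with probability $\eta/8$.

*The last sampling step.* Given the tree, the pairs $(s_j,\xi^j)$ are independent. Wherever $A_0\ne0$, we have $\|s\xi\|\le Sb\sqrt d$. Let $t$ be the bracket in (3). For $k\ge0$, take a net of the ball of radius $|\mathcal C|$ with mesh $2^{-k}/(Sb\sqrt d)$. The logarithm of its size is $\lesssim(1+k)t$.

Apply (A5) to $A_0\cos\langle s\xi,\delta\rangle$ for $\delta$ in the net of index $0$. Apply it also to the differences of these operators between each point of net $k$ and its nearest point in net $k-1$. In such a difference, the scalar factor is at most $2^{1-k}$ in absolute value. Use the confidence parameter $C(1+k)t$ and a union bound. Except with probability $\eta/8$, the uniform sampling error is
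$$\lesssim\sum_{k\ge0}2^{-k}(1+k)\Big(\sqrt{\bar vt/D}+ut/D\Big).$$
This is at most $\epsilon/4$ when $C_2$ is large.

The errors add up to less than $\epsilon$, and the failure probabilities to at most $6\eta/8$. The smallest $D$ allowed by (3) satisfies $dQ\lesssim D\lesssim dQ\Lambda$, so Proposition 2 gives the cost. ∎

### B.6 Proof of Corollary 5

Rescale so that $\sigma=1$, and let $\gamma$ be the standard Gaussian measure. It suffices to obtain an error $C\epsilon$. Choose $H\ge1$ with $H^2\lesssim\log(2/\epsilon)$ and $\mathbf Eg^2\mathbf 1\{|g|>H\}\le\epsilon$. Put $\epsilon_0=\epsilon/H^2$.

Build the tree for $A=1$, $u=v=p=1$, accuracy $\epsilon_0$ and radius $R=|\mathcal C|+1/\epsilon_0$. Then $\Lambda\lesssim\Lambda_0$ and $M\lesssim\Lambda_0^{16}/\epsilon^2$. By Proposition 13 and (4), except with probability $3\eta/8$,
$$\sup_{\|\delta\|\le R}|\hat\mu(\delta)-\hat\gamma(\delta)|\le\epsilon_0.\tag{11}$$

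Next we bound the covariance of $\mu$, given $\mathcal B$. At a leaf, $\pi_I$ has variance at most $1$. At any other node, its covariance is the direct sum of those of $\mu_{I'}$ and $\mu_{I''}$. Let $w_I=\max(1,\|\mathrm{Cov}\,\pi_I\|)$. Apply (A5) to $xx^{\mathsf T}$ with $U=b^2m$, $w=b^2mw_I$, $r=m$ and $t=3\Lambda$. It gives
$$\|\mathrm{Cov}\,\mu_I\|\le w_I\big(1+Cb\sqrt{\Lambda/M}+Cb^2\Lambda/M\big)\le w_I\big(1+\epsilon/(2\Lambda)\big)$$
for all nodes, except with probability $\eta/8$. Hence $\|\mathrm{Cov}\,\mu\|\le e^\epsilon\le1+2\epsilon$.

Fix a smooth, even, compactly supported function $\varphi$ with $0\le\varphi(t)\le t^2$ and $\varphi(t)=t^2$ on $[-1,1]$. Write $\varphi(t)=\int\check\varphi(z)\cos(zt)\,dz$, where $\check\varphi$ is even and rapidly decreasing. For a unit vector $y$, let $f(\xi)=H^2\varphi(\langle\xi,y\rangle/H)$. Then
$$f(\xi)\cos\langle\xi,\delta\rangle=H^2\int\check\varphi(z)\cos\langle\xi,\delta+zy/H\rangle\,dz .$$
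Use (11) for $|z|\le1/\epsilon_0$, and the decay of $\check\varphi$ elsewhere. For all $\|\delta\|\le|\mathcal C|$, this gives
$$|(\mu-\gamma)(f\cos\langle\cdot,\delta\rangle)|\lesssim H^2\epsilon_0=\epsilon.$$

The remainder $\langle\xi,y\rangle^2-f$ is nonnegative, and its $\gamma$-mean is at most $\epsilon$. By the case $\delta=0$, its $\mu$-mean is at most $1+2\epsilon-\mu(f)\lesssim\epsilon$. These bounds hold for all $y$ at once, which proves the curl-free case.

If $E$ is the curl-free error, the divergence-free error is $\mathbf{Tr}(E)I-E$. Its norm is at most $(d-1)\|E\|$, and $d-1$ is the norm of the divergence-free kernel at the origin. ∎

### B.7 Proof of Proposition 6

*Item 1.* Alon (2009) proved the following. If a real $N\times N$ matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $\alpha$ in absolute value, with $1/(2\sqrt N)\le\alpha<1/4$, then its rank is $\gtrsim\log N/(\alpha^2\log(1/\alpha))$. By a volume comparison, the ball contains $2^d$ points at mutual distance at least $\sqrt{2\log(1/\epsilon)}$. Apply the rank bound to their feature Gram matrix, with $\alpha=2\epsilon$.

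*Item 2.* The matrices $\Sigma$ form an operator-norm ball of radius $1/2$ in a space of dimension $d(d+1)/2$. This ball contains $2^{d(d+1)/2}$ matrices at mutual distance at least $1/4$. Any two of the corresponding kernels differ by at least $e^{-1/2}/8>2/30$ at some unit vector, so they need different codes. ∎
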